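# Sharp Uniform Rates for $k$-NN Regression under Arbitrary Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case variance term of $k$-NN regression in the sup-norm, up to absolute constants, for every noise distribution, dimension and confidence level. No moment assumption is made. On manifolds, we remove the ambient dimension from the bound when the density is bounded above, and show that this is impossible in general without that condition. As applications, we obtain the exact rate under a $q$-th moment and necessary and sufficient conditions for uniform consistency.

## 1 Introduction

Given observations $y_i=f(x_i)+\xi_i$ at points $x_1,\dots,x_n\in\mathbb R^D$, the $k$-nearest neighbor ($k$-NN) estimate $f_k(x)$ averages the responses of the $k$ points nearest to $x$. Jiang (2019) showed that, for sub-Gaussian noise and with probability $1-\delta$, its error is uniformly bounded by a bias term plus
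$$2\sigma\sqrt{\frac{D\log n+\log(2/\delta)}{k}}. \tag{1}$$

We drop the assumption on the noise distribution and replace (1) by a quantity that is sharp for each distribution separately. Suppose $k\ge D$. Cut the noise sequence into blocks of length $\lfloor k/D\rfloor$ and average the $D$ largest absolute block means. We show that the tail of this variable bounds the tail of the variance term for every design, up to absolute constants. We also construct a design satisfying Jiang's assumptions for which the reverse inequality holds for all noise distributions at once.

We next turn to manifolds, where Jiang's variance term still contains the ambient dimension. If the density is also bounded above, $D$ can be removed. Once $n/k$ is large, the variance term is then equivalent to the largest of $n/k$ independent means of $k$ noise variables, with constants free of the intrinsic dimension as well.

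Because the bounds are two-sided, they show exactly when $k$-NN regression is uniformly consistent, and how many moments it needs to reach the minimax rate.

## 2 Related Works and Contributions

### 2.1 $k$-NN Regression Rates

Our starting point is Theorem 1 of Jiang (2019). Portier (2025) extends it to bounded VC classes of responses. Bettinger, Portier and Saumard (2026) allow heteroscedastic sub-Gaussian noise and unbounded supports. Both require light tails.

The closest finite-sample result we know for heavier tails is that of Kpotufe (2011), who truncates the noise at a quantile of level about $\delta/n$. Under a $q$-th moment this gives a variance term of order $n^{1/q}\sqrt{D\log n/k}$ at fixed confidence. Ours is
$$\sqrt{D\log(n/k)/k}+D^{1-1/q}n^{1/q}/k .$$
Ben-Hamou and Guyader (2023) handle heavy tails by a median-of-means modification. We study the unmodified estimator, for which we know of no earlier two-sided bound valid for all noise distributions.

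### 2.2 Regression on Manifolds

In Kpotufe (2011) and Jiang (2019) the bias adapts to the intrinsic dimension, while the variance term contains $D$ or the VC dimension of balls. Kudraszow and Vieu (2013) give asymptotic uniform rates for functional data in terms of metric entropy. Our bound is finite-sample and two-sided.

### 2.3 Uniform Consistency

Devroye (1978) and Cheng (1984) give sufficient conditions for uniform convergence of $k$-NN estimates. The moment threshold $2+D/\alpha$ that appears below is familiar from sufficient conditions for kernel and series estimators (Einmahl and Mason 2005; Chen and Christensen 2015). Our conditions are also necessary.

### 2.4 Maximal Inequalities

For bounded noise, replacing $\log n$ by $\log(n/k)$ follows from local maximal inequalities (Giné and Guillou 2002; Major 2014), and we do not claim that step as new. Versions for unbounded functions, such as that of Chernozhukov, Chetverikov and Kato (2014), give upper bounds through moments of an envelope.

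Our main tool, Proposition 1, is a tail comparison in the spirit of Montgomery-Smith (1993) and of the Lévy–Ottaviani inequality for VC classes of Bednorz and Latała (2014). The latter compares the maximum with the sum of all $n$ variables, whereas we need to exploit that the sets are small.

The proof borrows truncation at a quantile from Hitczenko and Montgomery-Smith (2001), Hoffmann-Jørgensen's stopping argument, and an exponential form of the ghost-sample argument as in Portier (2026). The lower bounds use the neighborliness of the trigonometric moment curve (Gale 1963) and the classical configuration of a circle and its axis.

## 3 $k$-NN Regression

The $x_i$ are i.i.d. from a distribution $\mathcal P$ with density $p_X$ and compact support $\mathcal X\subseteq\mathbb R^D$. Balls $B(x,r)$ are closed, and $v_D$ is the volume of the unit ball. Throughout, $1\le k\le n/2$ and $0<\delta<1$. The letter $C$ denotes absolute constants, which we do not optimize.

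The first two assumptions are Jiang's.

**Assumption 1 (Support regularity).** For some $\gamma,r_0>0$, every $x\in\mathcal X$ and $0<r<r_0$ satisfy $\mathrm{Vol}(\mathcal X\cap B(x,r))\ge\gamma v_Dr^D$.

**Assumption 2 (Density bounded below).** $p_{X,0}:=\inf_{\mathcal X}p_X>0$.

The third places no restriction on the law of the noise.

**Assumption 3 (White noise).** The $\xi_i$ are i.i.d. copies of a real random variable $\xi$, independent of the $x_i$. We write $S_j=\xi_1+\dots+\xi_j$.

**Definition 1 ($k$-NN).** Let $r_k(x)$ be the $k$-th smallest of the distances $|x_i-x|$, and let $N_k(x)=\{i:|x_i-x|\le r_k(x)\}$. Put
$$f_k(x)=\frac{\sum_{i\in N_k(x)}y_i}{|N_k(x)|},\qquad \Delta_k=\sup_{x\in\mathcal X}\frac{\big|\sum_{i\in N_k(x)}\xi_i\big|}{|N_k(x)|}.$$

The variance term $\Delta_k$ equals the sup-norm error when $f$ is constant. With $u_f(x,r)=\sup_{x'\in\mathcal X\cap B(x,r)}|f(x)-f(x')|$, we always have
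$$|f_k(x)-f(x)|\le u_f(x,r_k(x))+\Delta_k. \tag{2}$$

**Definition 2 (Block benchmark).** For an integer $1\le s\le k$, let $m=\lfloor k/s\rfloor$ and $Q=\lceil n/m\rceil$. Let $W_s$ be the average of the $s$ largest among $Q$ independent copies of $|S_m|/m$. Its quantiles are
$$w_s(\delta)=\inf\{t\ge0:\mathbb P(W_s>t)\le\delta\}.$$

**Definition 3 (Tail comparison).** We write $U\preceq U'$ if $\mathbb P(U>Ct)\le C\,\mathbb P(U'>t)$ for all $t>0$, with $C$ absolute.

Our main result is the following.

**Theorem 1 ($k$-NN rate for arbitrary noise).** *Let Assumption 3 hold and let $s=\min\{D,k\}$.*

*(a) Conditionally on any $x_1,\dots,x_n\in\mathbb R^D$,*
$$\max_{k\le l\le n}\Delta_l\preceq W_s\qquad\text{and}\qquad \max_{k\le l\le n}\Delta_l\preceq D\,W_1 .$$

*(b) Let Assumptions 1 and 2 hold as well, and suppose*
$$k^+:=\max\{k,\ 12\log(n/\delta)+12D\log(8D)\}\le\tfrac12\gamma\,p_{X,0}v_Dr_0^Dn .$$
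*Then with probability at least $1-\delta$, for all $x\in\mathcal X$,*
$$|f_k(x)-f(x)|\le u_f\left(x,\Big(\frac{2k^+}{\gamma\,p_{X,0}v_Dn}\Big)^{1/D}\right)+C\,w_s(\delta/C).$$

**Remark 1.** In Jiang's range $k\ge2^8D\log^2(4/\delta)\log n$ we have $k^+=k$, so the bias term is the same as his. Part (a) also covers any number of neighbors $l(x)\ge k$ chosen from the data.

The next result shows that the benchmark cannot be improved for any noise distribution.

**Theorem 2 (Matching lower bounds).** *Let Assumption 3 hold.*

*(a) For every density $p_X$ and all $t>0$, we have $\mathbb P(W_1>t)\le\beta_D\,\mathbb P(\Delta_k>t)$, where $\beta_D$ depends only on $D$.*

*(b) If $k\le n/8$, there is a density $p_X\ge1/(2v_D)$ on the unit ball, depending only on $D,n,k$, such that $W_{\min\{D,k\}}\preceq\Delta_k$ for every law of $\xi$.*

The benchmark can be evaluated from one-dimensional tail bounds.

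**Corollary 1 (Explicit variance term).** *Let $\mathbb E\xi=0$ and $\nu=(\mathbb E|\xi|^q)^{1/q}<\infty$ with $q>1$. Put $\sigma^2=\mathbb E\xi^2$ if $q>2$, and $\sigma=0$ otherwise. For $1\le s\le k$,*
$$w_s(\delta)\le C_q\left(\sigma\sqrt{\frac{s\log(en/k)+\log(1/\delta)}{k}}+\frac{\nu\,n^{1/q}}{k}\big(s^{1-1/q}+\delta^{-1/q}\big)\right).$$
*If $\xi$ is sub-Gaussian with parameter $\sigma^2$, the first term suffices, with an absolute constant.*

In particular, Theorem 1 contains (1) up to an absolute constant. For Hölder functions we obtain the order of the risk at every $k$.

**Corollary 2 (Exact rate for Hölder functions).** *Fix a design satisfying Assumptions 1 and 2, and fix $0<\alpha\le1$ and $q>1$. Let $R_{n,k}$ be the supremum of $\mathbb E\sup_x|f_k(x)-f(x)|$ over all $f$ with $|f(x)-f(x')|\le|x-x'|^\alpha$ and all $\xi$ with $\mathbb E\xi=0$ and $\mathbb E|\xi|^q\le1$. With constants independent of $n$ and $k$,*
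$$R_{n,k}\asymp\Big(\frac kn\Big)^{\alpha/D}+\sqrt{\frac{\log(en/k)}k}+\frac{n^{1/q}}k .$$

**Remark 2.** Optimizing over $k$ gives
$$\min_kR_{n,k}\asymp\max\left\{\Big(\frac{\log n}n\Big)^{\frac\alpha{2\alpha+D}},\ n^{-(1-\frac1q)\frac\alpha{\alpha+D}}\right\}.$$
So $k$-NN regression attains the Gaussian minimax rate over this class if and only if $q\ge2+D/\alpha$.

The upper bound extends to noise that depends on the location.

**Corollary 3 (Heteroscedastic noise).** *Suppose that, given the design, the errors are independent and centered, with absolute values stochastically dominated by $|\xi|$ for a symmetric integrable $\xi$. Then Theorem 1(b) holds with the additional term $4\,\mathbb E|S_k|/k$, where $w_s$ and $S_k$ are computed from $\xi$.*

## 4 Regression On Manifolds

In this section $\mathcal X$ may be any compact metric space, with distance written $|x-z|$.

**Assumption 4 (Volume regularity).** There are $d,\kappa\ge1$ and $c_0,r_0>0$ such that, for all $x\in\mathcal X$ and $0\le r'\le r\le r_0$,
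$$\mathcal P(B(x,r))\ge c_0r^d,\qquad \mathcal P\{z:r'\le|z-x|\le r\}\le\kappa c_0(r^d-r'^d).$$

Manifolds satisfy this with constants that do not involve $D$.

**Lemma 1.** *Let $M\subset\mathbb R^D$ be a smooth compact $d$-dimensional submanifold without boundary, with reach at least $\tau$ (condition number at most $1/\tau$). Let $\mathcal P$ have a density between $p_{X,0}>0$ and $p_{X,1}$ with respect to volume on $M$. Then Assumption 4 holds for the Euclidean distance with*
$$r_0=\tau/\sqrt d,\qquad c_0=\tfrac34p_{X,0}v_d,\qquad\kappa=5p_{X,1}/p_{X,0}.$$

**Theorem 3 (Rate without the ambient dimension).** *Let Assumptions 3 and 4 hold. Put*
$$r=\Big(\frac{2k}{c_0n}\Big)^{1/d},\qquad s=\left\lceil\frac{d\log(4\kappa d)}{\log(en/k)}\right\rceil,$$
*and suppose $r\le r_0/2$ and $k\ge C\big(d\log(4\kappa d)+\log(n/\delta)\big)$.*

*(a) With probability at least $1-\delta$, for all $x\in\mathcal X$,*
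$$|f_k(x)-f(x)|\le u_f(x,r)+C\,w_s(\delta/C).$$

*(b) If $n/k\ge(4\kappa d)^{2d}$, then $s=1$ and conversely $W_1\preceq\Delta_k$.*

**Remark 3.** For sub-Gaussian noise, the variance term is at most
$$C\sigma\sqrt{\frac{\log(en/k)+d\log(4\kappa d)+\log(1/\delta)}k}.$$
The product $D\log n$ in Jiang's manifold theorem becomes a sum that does not involve $D$. We do not claim that the dependence on $\kappa$ is optimal.

Under Jiang's assumptions, which bound the density only from below, $D$ cannot be removed.

**Theorem 4 (Necessity of an upper bound on the density).** *Let $d\ge3$, $D\ge d+7$ and $k\le n/8$. There is a smooth compact $d$-manifold $M\subset\mathbb R^D$ without boundary, with reach at least $1/2$ and volume at most twice that of the unit $d$-sphere, and a density $p_X\ge1/(2\,\mathrm{vol}\,M)$ on it, such that for every law of $\xi$,*
$$W_{\min\{D-d-1,\,k\}}\preceq\Delta_k .$$

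## 5 Uniform Consistency

We return to the setting of Section 3, with a fixed design and noise distribution, and let $n\to\infty$.

**Theorem 5 (Criteria for uniform consistency).** *Let Assumptions 1–3 hold, let $f$ be continuous, and let $k=k_n=o(n)$.*

*(a) $\sup_x|f_k(x)-f(x)|\to0$ in probability if and only if $\frac nk\,\mathbb P(|S_k|>\epsilon k)\to0$ for every $\epsilon>0$.*

*(b) For $k_n=\lceil n^{1/q}\rceil$ with $q>1$, the convergence holds almost surely if and only if $\mathbb E|\xi|^q<\infty$ and $\mathbb E\xi=0$.*

## 6 Proofs

Write $N=n/k$. In Definition 2, $k/2\le sm\le k$ and $sN\le Q\le2n/m\le4sN$. For $a\in\mathbb R^n$ and a family $\mathcal A$ of subsets of $\{1,\dots,n\}$, put
$$a(A)=\sum_{i\in A}a_i,\qquad\|a\|_{\mathcal A}=\max_{A\in\mathcal A}\frac{|a(A)|}{\max\{|A|,k\}}.$$
Let $(\xi_i')$ be an independent copy of the noise, and let $\zeta_i=\xi_i-\xi_i'$. We use three facts repeatedly.

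- **(F1)** If $\mathbb P(|\xi(A)|>a\max\{|A|,k\})\le1/2$ for each $A\in\mathcal A$, then $\mathbb P(\|\xi\|_{\mathcal A}>a+y)\le2\,\mathbb P(\|\zeta\|_{\mathcal A}>y)$. To see this, condition on $(\xi_i)$ and apply the hypothesis to $(\xi_i')$ on a maximizing set.
- **(F2)** For $j\le l$, $\mathbb P(|S_j|>10t)\le3\,\mathbb P(|S_l|>t)$ (Montgomery-Smith 1993, Theorem 1).
- **(F3)** The version of $W_s$ formed from at most $jQ'$ blocks is bounded by a sum of $j$ copies of the version formed from $Q'\ge s$ blocks.

### 6.1 Proof of Theorem 1

The first lemma says that, for Chernoff bounds, a VC family behaves like $(eN)^{CV}$ sets. The variables need not be bounded.

**Lemma 2.** *Let $\mathcal A$ have VC dimension at most $V$, where $V\ge1$, and let $H\ge V\log(eN)$. Let $\eta_i$ be i.i.d. and symmetric with $\mathbb Ee^{\eta_1}\le e^{H/k}$. Then*
$$\mathbb P(\|\eta\|_{\mathcal A}>CH/k)\le Ce^{-H}.$$

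*Proof.* In Steps 1–4 we assume that every set in $\mathcal A$ has at most $k$ elements, and about $n$ we use only $n\le Nk$. Put $\mu=H/k$.

*Step 1: traces.* Let $J$ contain each index independently with probability at most $2\mu$. By Sauer's lemma,
$$\mathbb E\,|\{A\cap J:A\in\mathcal A\}|\le\sum_{j\le V}\mathbb E\binom{|J|}j\le\sum_{j\le V}\frac{(2NH)^j}{j!}\le(2N)^Ve^H\le e^{2H}. \tag{3}$$
If $\mu\ge1$, this gives $|\mathcal A|\le e^{2H}$. Since $\mathbb Ee^{\pm\eta(A)}\le e^H$, we then have $\mathbb P(\max_A|\eta(A)|>4H)\le2e^{-H}$. So assume $\mu<1$, in which case
$$\mathbb E(\cosh\eta_1-1)\le e^\mu-1\le2\mu. \tag{4}$$

*Step 2: nonnegative sums.* Let $\chi_i\in[0,1]$ be i.i.d. with mean at most $\mu$. We claim that
$$\mathbb P\big(\max_A\chi(A)>10H\big)\le e^{-H}. \tag{5}$$
By Markov's inequality it suffices to show $\mathbb E(3/2)^{\max_A\chi(A)}\le e^{3H}$. By convexity we may take the $\chi_i$ to be Bernoulli.

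Let $\chi'$ be an independent copy. Jensen's inequality gives $\mathbb E2^{-\chi'(A)}\ge2^{-H}$ for each $A$, so
$$\mathbb E(3/2)^{\max_A\chi(A)}\le2^H\,\mathbb E\max_A\prod_{i\in A}(3/2)^{\chi_i}2^{-\chi_i'}.$$
Given $\chi+\chi'$, the factors are independent, with means $1$, $1$ or $3/4$ according as $\chi_i+\chi_i'$ is $0$, $1$ or $2$. The product depends only on the trace of $A$ on $J=\{i:\chi_i+\chi_i'\ge1\}$. Bounding the maximum by the sum over traces and applying (3) proves the claim.

*Step 3: large values.* Let $g_i=|\eta_i|\,1[|\eta_i|>2]$. For $y\ge2$ we have $\cosh y-1\ge\max\{2,e^y/3\}$. Hence (4) gives
$$\mathbb P(g_1>0)\le\mu,\qquad\mathbb E[e^{g_1};g_1>0]\le6\mu .$$
Using extra randomness, mark the indices independently with probability exactly $\mu$, in such a way that every $i$ with $g_i>0$ is marked. Given the marks, the $g_i$ are independent, and the marked ones have $\mathbb Ee^{g_i}\le7<e^2$.

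By (5), outside an event of probability $e^{-H}$, no $A$ contains more than $10H$ marks. The sum $g(A)$ depends only on the trace of $A$ on the marked set. A conditional union bound over traces, followed by (3), gives
$$\mathbb P\big(\max_Ag(A)>23H\big)\le e^{-H}+e^{2H}e^{20H}e^{-23H}=2e^{-H}.$$

*Step 4: small values.* Write $\eta_i1[|\eta_i|\le2]=\varepsilon_ia_i$, with $a_i\in[0,2]$ and independent uniform signs $\varepsilon_i$. By (4), $\mathbb Ea_i^2/4\le\mu$. Put $R^2=40H$. By (5) and the bound $\mathbb E\exp(\sum_ia_i^2/4)\le e^{2NH}$, with probability at least $1-2e^{-H}$,
$$\max_A\sum_{i\in A}a_i^2\le R^2,\qquad\sum_{i\le n}a_i^2\le NR^2 .$$

Fix such $a$. The process $\sum_{i\in A}\varepsilon_ia_i$ is sub-Gaussian for the distance $(\sum_{A\triangle A'}a_i^2)^{1/2}$, under which $\mathcal A$ has diameter at most $\sqrt2R$.

Haussler (1995) shows that, for any probability measure $\omega$, the $\epsilon$-packing number of $\mathcal A$ in the distance $\omega(A\triangle A')$ is at most $e(V+1)(2e/\epsilon)^V$. Taking $\omega_i\propto a_i^2$, our covering number at radius $y\le\sqrt2R$ is at most $e(V+1)(2eNR^2/y^2)^V$. The entropy integral is therefore at most $CR\sqrt{V\log(eN)}$.

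Apply Dudley's tail bound (Vershynin 2018, Theorem 8.1.6), together with Hoeffding's inequality for one fixed set. With conditional probability at least $1-Ce^{-H}$,
$$\max_A\Big|\sum_{i\in A}\varepsilon_ia_i\Big|\le CR\big(\sqrt{V\log(eN)}+\sqrt H\big)\le CH .$$

*Step 5: larger sets.* For each $j\ge0$, apply Steps 1–4 to the sets of size at most $2^jk$, with $(2^jk,2^jH)$ in place of $(k,H)$ and the same $N$. The failure probabilities sum to $C\sum_je^{-2^jH}\le Ce^{-H}$. Outside these events, $|\eta(A)|\le C(H/k)\max\{|A|,k\}$ for all $A$. ∎

The next lemma extracts an exponential moment from a single tail probability of $W_s$.

**Lemma 3.** *Suppose $\mathbb P(W_s>t)\le p$, where $t>0$ and $0<p\le2^{-13}$. Put $H=s\log(eN)+\log(1/p)$. There is $b>0$ such that, with $\eta_i=\zeta_i1[|\zeta_i|\le b]$:*

*(i) $\mathbb P(|S_j|>Ct\max\{j,k\})\le1/2$ for every $j\le n$;*

*(ii) $\mathbb P\big(\sum_{i\le n}|\zeta_i-\eta_i|>Ckt\big)\le Cp$;*

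*(iii) $\mathbb Ee^{\lambda\eta_1}\le e^{H/k}$ for $\lambda=H/(Ckt)$.*

*Proof.* By (F3), the tail hypothesis survives multiplying $n$, $t$ and $p$ by $2^{11}$. This does not decrease $H$, and (iii) passes to smaller $H$ by Jensen's inequality. It therefore suffices to treat $N\ge2^{12}$ and $p\le1/4$. Realize $W_s$ on consecutive blocks of $\xi_1,\dots,\xi_{Qm}$.

Let $\theta=\mathbb P(|S_m|>mt)$. We first show
$$\theta\le4p^{1/s}/N. \tag{6}$$
We have $\mathbb P(\mathrm{Bin}(Q,\theta)\ge s)\le p<1/2$. A binomial variable is at least the integer part of its mean with probability at least $1/2$, so $\theta<s/Q\le1/N$. This proves (6) if $p^{1/s}>1/2$.

Otherwise, form $s$ disjoint groups of at least $N/2$ blocks each. If every group contains a block with absolute mean above $t$, then $W_s>t$. Hence $(1-e^{-N\theta/2})^s\le p$, which gives (6).

(i) The complete blocks in $S_j$ contribute at most $\max\{j,k\}W_s$ in absolute value. By (F2), the incomplete block exceeds $10mt$ in absolute value with probability at most $3\theta\le1/4$.

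(ii) Let $\widetilde W_s$ be the benchmark formed from the $\zeta_i$, so that $\mathbb P(\widetilde W_s>2t)\le2p$. Let $a_1\ge a_2\ge\cdots$ be the ordered values of $|\zeta_i|$ for $i\le Qm$, with ties broken at random. Put $T=a_1+\dots+a_s$. Given these values, their positions form a uniform permutation and their signs are independent and uniform.

Call $j\le s$ *good* if its block contains none of $a_1,\dots,a_{j-1}$ and has a sum of absolute value at least $a_j$. The first condition has probability at least $1-s/Q\ge1/2$. Given the positions and the other signs, the second has probability at least $1/2$, because $\max\{|y+a_j|,|y-a_j|\}\ge a_j$.

Thus $G=\sum_{j\text{ good}}a_j$ lies in $[0,T]$ and has conditional mean at least $T/4$. It follows that $G\ge T/8$ with conditional probability at least $1/7$. Good indices lie in distinct blocks, so $G\le sm\widetilde W_s$. Therefore
$$\mathbb P(T>16smt)\le14p .$$

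Take $b=16mt$. When $T\le sb$, fewer than $s$ of the $|\zeta_i|$ exceed $b$. Their sum is then at most $T\le16kt$.

(iii) The variables $2\eta_i-\zeta_i$ have the same joint law as the $\zeta_i$, and $\eta_i$ is the average of the two. Hence
$$\mathbb P\Big(\Big|\sum_{i\le m}\eta_i\Big|>b\Big)\le2\,\mathbb P\Big(\Big|\sum_{i\le m}\zeta_i\Big|>b\Big)\le4\theta .$$
Let $Y=\max_{j\le m}|\sum_{i\le j}\eta_i|$ and $u=H/(2s)\ge1$. By Lévy's inequality, (6) and $N\ge2^{12}$,
$$\mathbb P(Y>b)\le32p^{1/s}/N\le e^{-u}.$$

When a partial sum first exceeds $2bl$ in absolute value, it does so by at most $b$. To exceed $2b(l+1)$, the later increments must then move it by more than $b$. By induction, $\mathbb P(Y>2bl)\le e^{-ul}$ for integers $l\ge0$. Consequently
$$\mathbb Ee^{uY/(4b)}\le\sum_{l\ge0}e^{u(l+1)/2-ul}\le e^{3u/2}.$$
By independence, $\mathbb Ee^{u\eta_1/(4b)}\le e^{3u/(2m)}\le e^{3H/(2k)}$. Since $u/(4b)\ge H/(128kt)$, Jensen's inequality gives (iii) with $\lambda=H/(256kt)$. ∎

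**Proposition 1.** *If $\mathcal A$ has VC dimension at most $Ks$, where $K\ge1$ and $1\le s\le k$, then $\|\xi\|_{\mathcal A}\preceq KW_s$.*

*Proof.* Let $p=\mathbb P(W_s>t)$. The claim is trivial if $p>2^{-13}$, and the case $p=0$ follows by a limit. So Lemma 3 applies.

Apply Lemma 2 to the variables $\lambda\eta_i$, with $KH$ in place of $H$. This gives $\mathbb P(\|\eta\|_{\mathcal A}>CKt)\le Cp$. By Lemma 3(ii), the same holds for $\zeta$. By Lemma 3(i) and (F1), it holds for $\xi$. ∎

It remains to control the radius.

**Lemma 4.** *In Theorem 1(b), with probability at least $1-\delta/2$,*
$$\sup_xr_k(x)\le r:=\big(2k^+/(\gamma\,p_{X,0}v_Dn)\big)^{1/D}.$$

*Proof.* Let $h=r/(4D)$, and take a maximal subset of $\mathcal X$ with pairwise distances above $h$. The balls of radius $h/2$ around its points are disjoint, so it has at most $(n/2)(8D)^D$ points.

For each such point $z$,
$$\mathcal P(B(z,r-h))\ge\Big(1-\frac1{4D}\Big)^D\frac{2k^+}n\ge\frac{3k^+}{2n}.$$
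By Chernoff's bound, this ball holds fewer than $k$ sample points with probability at most $e^{-k^+/12}\le(\delta/n)(8D)^{-D}$. Every $B(x,r)$ contains one of these balls, so a union bound finishes the proof. ∎

*Proof of Theorem 1.* Let $\mathcal A$ be the family of index sets cut out by balls. Its VC dimension is at most $D+1$, and $\max_{l\ge k}\Delta_l\le\|\xi\|_{\mathcal A}$.

Proposition 1 with $(s,K)=(1,2D)$ gives the second claim of (a). With $(s,K)=(D,2)$ it gives the first claim when $D\le k$. When $k<D$, the variable $W_k$ is the average of the $k$ largest $|\xi_i|$, which bounds $\|\xi\|_{\mathcal A}$ directly.

Part (b) follows from (a), (2) and Lemma 4. ∎

### 6.2 Proofs of Theorems 2 and 4

*Proof of Theorem 2(a).* Almost surely, each $x_i$ is the center of a ball of positive radius containing exactly $k$ sample points. By the Besicovitch covering theorem, there are $\beta_D$ subfamilies of these balls, each pairwise disjoint, that together cover the sample. One subfamily has at least $\lceil N/\beta_D\rceil$ balls.

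The noise means over these balls are independent copies of $S_k/k$. Since $\lceil N\rceil\le\beta_D\lceil N/\beta_D\rceil$, a union bound gives the claim. ∎

The remaining lower bounds need two lemmas.

**Lemma 5.** *If $s\le s'\le\min\{5s,k\}$, then $W_{s'}\preceq W_s$.*

*Proof.* The blocks of $W_{s'}$ use at most $2n$ variables. Let $\mathcal A$ consist of all unions of at most $s'$ of these blocks. Its members have size at most $k$, and its VC dimension is at most $s'$.

Separating positive and negative block sums gives $W_{s'}\le4\|\xi\|_{\mathcal A}$. Apply Proposition 1 with $2n$ in place of $n$, and then (F3). ∎

Call a sample *$s$-flexible* if at least $n/2$ of its points can be listed so that every $k$-element union of at most $s+1$ runs of consecutive entries equals $N_k(x)$ for some $x\in\mathcal X$.

**Lemma 6.** *If $s\le k\le n/8$, then $W_s\preceq\Delta_k$ conditionally on any $s$-flexible sample.*

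*Proof.* Set aside the first $k-sm$ entries of the list, and let $F$ be their noise sum. The rest contains $Q'\ge n/(4m)\ge2s$ consecutive blocks of length $m$. Let $b_1,\dots,b_{Q'}$ be their noise sums, and put $Y=\max_{|I|=s}|\sum_{l\in I}b_l|$.

Flexibility gives $Y\le k\Delta_k+|F|$. By (F2),
$$\mathbb P(|F|>10kt)\le3\,\mathbb P(|S_k|>kt)\le3\,\mathbb P(\Delta_k>t).$$
Hence $Y/k\preceq\Delta_k$.

After changing all signs if necessary, at least $s$ of the $b_l$ are nonnegative. Then every $I$ of size $s$ satisfies $\sum_Ib_l^+\le Y$, and so
$$\sum_I|b_l|=2\sum_Ib_l^+-\sum_Ib_l\le3Y .$$
The benchmark formed from these $Q'$ blocks is thus at most $6Y/k$. Since $Q\le4Q'$, (F3) finishes the proof. ∎

*Proof of Theorems 2(b) and 4.* For $D\le5$, Theorem 2(b) follows from part (a) and Lemma 5, using the uniform density.

Otherwise let $D'=D$ for Theorem 2(b) and $D'=D-d-1$ for Theorem 4, so that $D'\ge6$. Put $s=\min\{k,\lceil D'/5\rceil\}$. Then $2(s+1)\le D'$. By Lemmas 5 and 6, it suffices to find a design whose sample is $s$-flexible with probability at least $1/3$.

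*The curve.* Consider the unit vectors
$$\Gamma(\phi)=(s+1)^{-1/2}(\cos j\phi,\sin j\phi)_{1\le j\le s+1}\in\mathbb R^{2(s+1)}\subseteq\mathbb R^{D'}.$$
List $n'\in[n/2,n]$ independent uniform angles in increasing order, and take a $k$-element union of at most $s+1$ runs. Enclose the runs in disjoint open arcs, with centers $c_j$ and half-widths $h_j$, whose closures contain no other angles. The trigonometric polynomial
$$-\prod_j\big(\cos h_j-\cos(\phi-c_j)\big)$$
has degree at most $s+1$. It is positive at the chosen angles and negative at the others.

So, for a nonempty open set of unit vectors $e$, the chosen angles give strictly the $k$ largest values of $\langle e,\Gamma(\phi)\rangle$. Take a long enough initial segment $e_1,\dots,e_J$ of a dense sequence of unit vectors. Then, for each $n'$, all such unions are realized by these vectors with probability at least $0.9$.

We now place a curve $z(\phi)$ and query points $o_1,\dots,o_J$ in $\mathcal X$, within a set of diameter $O(\rho)$, so that
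$$|o_l-z(\phi)|^2=A_l-A\langle e_l,\Gamma(\phi)\rangle \tag{7}$$
for constants $A_l$ and $A>0$.

*In the unit ball,* take $z(\phi)=\rho\Gamma(\phi)$ and $o_l=\rho e_l$.

*On a manifold,* start from the unit sphere $S^d\subset\mathbb R^{d+1}$ and its points
$$a(\phi)=(\rho\cos\phi,\rho\sin\phi,\sqrt{1-\rho^2},0,\dots,0),\qquad b_l=(0,0,\cos\psi_l,\sin\psi_l,0,\dots,0),$$
with distinct $\psi_l\in(0,\rho)$. This uses $d\ge3$. The distance $|a(\phi)-b_l|$ does not depend on $\phi$.

Choose a smooth $g:S^d\to\mathbb R^{D'}$ with $g(a(\phi))=\Gamma(\phi)$ and $g(b_l)=e_l$. Let $\mathcal X=M$ be the graph of $\epsilon g$. The points of $M$ above $a(\phi)$ and $b_l$ satisfy (7). As $\epsilon\to0$, $M$ tends to $S^d$ in $C^2$. So for small $\epsilon\le\rho$, its volume and reach are as required (Federer 1959, Theorem 4.19).

*The density.* Mix the uniform distribution on $\mathcal X$ and the law of $z(\phi)$ with equal weights. With probability at least $1/2$, at least $n/2$ sample points come from the curve. For small $\rho$, with conditional probability at least $0.9$, every other sample point is strictly farther from each $o_l$ than the whole curve is. By (7), the sample is then $s$-flexible with probability at least $0.4$.

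Finally, replace each curve point by a uniform point of $\mathcal X$ within distance $\epsilon'$ of it. This gives a density with the required lower bound. Flexibility was certified by finitely many strict inequalities, so its probability stays above $1/3$ for small $\epsilon'$. ∎

### 6.3 Proofs of Corollaries 1–3

*Proof of Corollary 1.* Let $F(v)$ be the upper $v$-quantile of $|S_m|$. Represent the absolute block sums as $F(U_1),\dots,F(U_Q)$, with $U_l$ i.i.d. uniform on $(0,1)$.

The $j$-th smallest $U_l$ is below $v_j=j\delta^{1/j}/(2eQ)$ with probability at most $\binom Qjv_j^j\le2^{-j}\delta$. Hence
$$w_s(\delta)\le\frac2k\sum_{j\le s}F(v_j).$$
The Fuk–Nagaev inequality for $q>2$ (Nagaev 1979) and the inequality of von Bahr and Esseen (1965) for $q\le2$ give
$$F(v)\le C_q\big(\sigma\sqrt{m\log(2/v)}+\nu(m/v)^{1/q}\big).$$
In the sub-Gaussian case, $F(v)\le\sigma\sqrt{2m\log(2/v)}$.

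Put $L=\log(1/\delta)$. Since $\log(2/v_j)\le\log(16eN)+\log(s/j)+L/j$,
$$\sum_{j\le s}\sqrt{\log(2/v_j)}\le C\big(s\sqrt{\log(eN)}+\sqrt{sL}\big).$$
This yields the first term. For the second, $m/v_j\le4en/(j\delta^{1/j})$. Splitting the sum into $j=1$, $2\le j<L$ and $j\ge L$ gives
$$\sum_{j\le s}j^{-1/q}\delta^{-1/(qj)}\le\delta^{-1/q}+L\delta^{-1/(2q)}+C_qs^{1-1/q}\le C_q\big(\delta^{-1/q}+s^{1-1/q}\big).\qquad∎$$

*Proof of Corollary 2.* For the upper bound, Theorem 1(a) gives $\mathbb E\Delta_k\le C\int_0^1w_s(\delta)\,d\delta$, to which we apply Corollary 1.

Lemma 4 with $\delta=1/n$ bounds the expected bias by a constant times $((k+\log n)/n)^{\alpha/D}$. If $k^+$ exceeds its permitted range, the diameter of $\mathcal X$ gives the same bound. The $\log n$ matters only when $k\le\log n$, and then $n^{1/q}/k$ dominates.

For the lower bound, first take $\xi=0$ and $f(x)=|x-z|^\alpha$, where $z\in\mathcal X$ is a Lebesgue point of $p_X$. Then $\mathcal P(B(z,r))\le Kr^D$ for some $K$ and all $r$. Choose $r$ with $Kr^D=k/(4n)$. With probability at least $1/2$, this ball holds at most $k/2$ sample points, and then $f_k(z)-f(z)\ge r^\alpha/2$. This gives the first term.

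Next take $f=0$. Theorem 2(a) gives $\mathbb E\Delta_k\ge\mathbb EW_1/\beta_D$, and suitably scaled Gaussian noise yields the second term.

For the third, let $\xi=\pm n^{1/q}$ with probability $1/(2n)$ each, and $\xi=0$ otherwise. With probability at least $1/16$, exactly one of the variables forming $W_1$ is nonzero, and then $W_1=n^{1/q}/k$. ∎

*Proof of Corollary 3.* Condition on the design and call the errors $e_i$. Couple them with the $\xi_i$ so that $|e_i|\le|\xi_i|$, and put $\mu=\mathbb E|S_k|/k$. The sequence $\mathbb E|S_j|$ is nondecreasing and $\mathbb E|S_j|/j$ is nonincreasing. So symmetrization and contraction give
$$\mathbb E|e(A)|\le2\,\mathbb E|S_{|A|}|\le2\mu\max\{|A|,k\}.$$
The argument for (F1) therefore applies with $a=4\mu$. With independent signs $\varepsilon_i$, the contraction principle for tails (Ledoux and Talagrand 1991, Theorem 4.4) gives
$$\mathbb P(\|e\|_{\mathcal A}>4\mu+2y)\le4\,\mathbb P(\|(\varepsilon_ie_i)\|_{\mathcal A}>y)\le8\,\mathbb P(\|\xi\|_{\mathcal A}>y).$$
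Conclude as in Theorem 1. ∎

### 6.4 Proof of Theorem 3

*Proof of Lemma 1.* Fix $x\in M$. Let $\rho(z)=|z-x|$ and $\Phi(r)=\mathrm{vol}(M\cap B(x,r))$.

The component of $z-x$ normal to $M$ at $z$ has length at most $\rho^2/(2\tau)$ (Federer 1959, Theorem 4.18). The second fundamental form has norm at most $1/\tau$ (Niyogi, Smale and Weinberger 2008, Proposition 6.1). Writing $\nabla$ and $\mathcal L$ for the gradient and Laplacian on $M$, we get
$$1-\frac{\rho^2}{4\tau^2}\le|\nabla\rho|^2\le1,\qquad\big|\mathcal L(\rho^2/2)-d\big|\le\frac{d\rho^2}{2\tau^2}.$$
For $0<r\le\tau$, the coarea formula and the divergence theorem give
$$\Phi'(r)=\int_{\rho=r}|\nabla\rho|^{-1},\qquad\int_{\rho\le r}\mathcal L(\rho^2/2)=r\int_{\rho=r}|\nabla\rho|.$$
Combining these,
$$d\Big(1-\frac{r^2}{2\tau^2}\Big)\le\frac{r\Phi'(r)}{\Phi(r)}\le d\,\frac{1+r^2/(2\tau^2)}{1-r^2/(4\tau^2)}\le d\Big(1+\frac{r^2}{\tau^2}\Big).$$
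Since $\Phi(r)/(v_dr^d)\to1$ as $r\to0$, integration gives $e^{-1/4}\le\Phi(r)/(v_dr^d)\le e^{1/2}$ for $r\le\tau/\sqrt d$. In that range we also get $\Phi'(r)\le2\sqrt e\,d\,v_dr^{d-1}$. Both parts of Assumption 4 follow. ∎

We use the following bracketing inequality (Massart 2007, Theorem 6.8 and Corollary 6.9).

**Lemma 7.** *Let $Z_1,\dots,Z_n$ be i.i.d., and let $\mathcal G$ be a countable class of centered functions with $\mathbb E|g|^j\le j!\,v/2$ for all $j\ge2$. Suppose that, for $0<\epsilon\le1$, $\mathcal G$ is covered by $e^{\mathcal H(\epsilon)}$ brackets $[g_1,g_2]$ with $\mathbb E(g_2-g_1)^j\le j!\,\epsilon^2v/2$ for all $j\ge2$. Then, with probability at least $1-e^{-y}$,*
$$\sup_{g\in\mathcal G}\sum_ig(Z_i)\le C\Big(\sqrt{nv}\int_0^1\sqrt{\mathcal H(\epsilon)}\,d\epsilon+(1+\sqrt v)\mathcal H(1)+\sqrt{nvy}+y\Big).$$

*Proof of Theorem 3(a).* Let $p=\delta/C$ and $t>w_s(p)$, and take $H$, $\eta_i$ and $\lambda$ from Lemma 3. The choice of $s$ gives $H\ge d\log(4\kappa d)$. The hypothesis on $k$ makes $k/H$ larger than any prescribed absolute constant.

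*Brackets.* For $0<\epsilon\le1$, put $h=\epsilon r/(10\kappa d)$. As in Lemma 4, $\mathcal X$ has an $h$-net with at most $(N/2)(2r/h)^d$ points.

Given $x$ and $0\le\rho\le r$, choose a net point $z$ within $h$ of $x$, and let $j=\lfloor\rho/h\rfloor$. Set
$$L=B(z,(j-2)h),\qquad U=B(z,(j+2)h),$$
with $L$ empty if $j<2$. Then $L$ lies in the open ball of radius $\rho$ around $x$, and $U\supseteq B(x,\rho)$. By Assumption 4,
$$\mathcal P(U\setminus L)\le4h\,\kappa c_0d\,(r+2h)^{d-1}\le\epsilon k/n .$$
The number of pairs $(L,U)$ is at most $N(20\kappa d/\epsilon)^{d+1}\le(e/\epsilon)^{CH}$.

*The design.* Take $\epsilon=1/4$. Let $E$ be the event that every $L$ of mass at least $7k/(4n)$ holds at least $k$ sample points. By Chernoff's bound, $\mathbb P(E^c)\le e^{CH-9k/56}\le p$.

On $E$, whenever $\rho\le r$ and $\mathcal P(B(x,\rho))\ge2k/n$, the corresponding open ball holds at least $k$ points. Since $\mathcal P(B(x,r))\ge2k/n$, it follows that on $E$, for all $x$,
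$$r_k(x)<r,\qquad\mathcal P(B(x,r_k(x)))<2k/n .$$
Let $\mathcal B$ be the class of balls of mass below $2k/n$, with rational radius below $r$ and center in a fixed countable dense set. Slightly enlarging $B(x,r_k(x))$ shows that, on $E$, every $N_k(x)$ is cut out by a member of $\mathcal B$.

*The noise.* As in (4),
$$\mathbb E\big(e^{|\lambda\eta_1|}-1-|\lambda\eta_1|\big)\le2\,\mathbb E(\cosh\lambda\eta_1-1)\le4H/k .$$
Hence $\mathbb E|\lambda\eta_1|^j\le4\,j!\,H/k$ for $j\ge2$.

Apply Lemma 7 to the functions $\lambda\eta\,1_B(x)$, $B\in\mathcal B$, with $v=16H/n$ and $y=H$. The pairs $(L,U)$ at precision $\epsilon^2$ give the brackets
$$\big[\lambda(\eta^+1_L-\eta^-1_U),\ \lambda(\eta^+1_U-\eta^-1_L)\big].$$
They have width $\lambda|\eta|1_{U\setminus L}$, so we may take $\mathcal H(\epsilon)\le CH\log(e/\epsilon)$. Using symmetry, with probability at least $1-2p$,
$$\sup_{B\in\mathcal B}\Big|\sum_i\eta_i1_B(x_i)\Big|\le CH/\lambda\le Ckt .$$

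Now apply Lemma 3(ii), and then (F1) conditionally on the design, with $\mathcal A=\{N_k(x):x\in\mathcal X\}$. This gives $\mathbb P(E\cap\{\Delta_k>Ct\})\le Cp$. Let $t\downarrow w_s(p)$ and use (2). ∎

*Proof of Theorem 3(b).* Clearly $s=1$. Keep the event $E$, which has probability at least $1/2$. Now let $p=\mathbb P(\Delta_k>t)$, where we may assume $p\le1/16$. Spheres of radius at most $r_0$ have zero mass. So, on $E$, the $k$-NN sets of fixed points and of sample points almost surely have exactly $k$ elements.

Take a maximal set with pairwise distances above $2r$. The balls of radius $2r$ around its points cover $\mathcal X$, so it has at least $N/(2^{d+1}\kappa)\ge\sqrt N$ points. On $E$, their $k$-NN sets are disjoint. Thus $\theta=\mathbb P(|S_k|>kt)$ satisfies $1-(1-\theta)^{\sqrt N}\le2p$, and so
$$\theta\le4p/\sqrt N .$$

Each sample point belongs to its own $k$-NN set. Given the design and the $|\zeta_i|$, the sum of $\zeta$ over the $k$-NN set of the maximizing index is at least $\max_i|\zeta_i|$ in absolute value with probability at least $1/2$. Hence $\mathbb P(\max_{i\le n}|\zeta_i|>2kt)\le8p$, which gives
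$$n\,\mathbb P(|\zeta_1|>2kt)\le16p .$$

For $Z=\zeta_1+\dots+\zeta_k$, Hoffmann-Jørgensen's inequality (Ledoux and Talagrand 1991, Proposition 6.7) states that
$$\mathbb P(|Z|>3b)\le4\,\mathbb P(|Z|>b)^2+\mathbb P\big(\max_{i\le k}|\zeta_i|>b\big).$$
With $b=2kt$, the right side is at most $16\theta^2+16p/N\le32p/N$. By (F1), $\mathbb P(|S_k|>7kt)\le64p/N$. Therefore $\mathbb P(W_1>7t)\le128p$. ∎

### 6.5 Proof of Theorem 5

Lemma 4 with $\delta=n^{-2}$ and the uniform continuity of $f$ show that the bias tends to zero uniformly, almost surely. So only $\Delta_k$ matters.

(a) By Theorems 1(a) and 2(a), $\Delta_k\to0$ in probability if and only if $W_1\to0$ in probability. The latter is the stated condition, because
$$\mathbb P(W_1>\epsilon)=1-\big(1-\mathbb P(|S_k|>\epsilon k)\big)^{\lceil n/k\rceil}.$$

(b) Suppose $\mathbb E|\xi|^q<\infty$ and $\mathbb E\xi=0$. Baum and Katz (1965, Theorem 3) show that, for every $\epsilon>0$,
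$$\sum_ll^{q-2}\,\mathbb P\Big(\sup_{i\ge l}|S_i|/i>\epsilon\Big)<\infty .$$
These probabilities are monotone in $l$, and $l_j:=k_{2^{j-1}}$ grows geometrically. Hence $\sum_jl_j^{q-1}\mathbb P(|S_{l_j}|>\epsilon l_j)<\infty$.

The sets $\{i\le n:x_i\in B\}$, with $n\le2^j$ and $B$ a ball, form a family of VC dimension at most $CD$. Apply Proposition 1 with sample size $2^j$, $k=l_j$ and $s=1$. For large $j$, the probability that the variance term exceeds $CD\epsilon$ at some $n\in(2^{j-1},2^j]$ is at most $Cl_j^{q-1}\mathbb P(|S_{l_j}|>\epsilon l_j)$. The Borel–Cantelli lemma gives almost sure convergence.

Conversely, suppose $\mathbb E|\xi|^q=\infty$. At time $n$, the set $N_{k_n}(x_n)$ almost surely has $k_n$ elements. Its noise sum is $\xi_n+c_n$, where $c_n$ depends only on the design and the earlier noise. For every real $c$,
$$\mathbb P(|\xi+c|>k_n)\ge\tfrac12\,\mathbb P(|\zeta_1|>2k_n),$$
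and the right side is not summable. By the conditional Borel–Cantelli lemma, $\Delta_{k_n}>1$ infinitely often almost surely.

Finally, if the moment is finite but $\mathbb E\xi\ne0$, the criterion in (a) fails by the law of large numbers. ∎

**Conclusion.** For every noise distribution, the worst-case uniform variance term of $k$-NN regression is equivalent to an explicit statistic of independent block means. This gives exact rates and consistency criteria, and on manifolds with bounded density it gives a bound free of the ambient dimension.
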